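# The Cost of Corrupting One-Bit Measurements: Sharp Guarantees at Large Sampling Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in $\mathbb R^n$ is estimated from $m$ Gaussian sign measurements by minimizing a convex loss, after an adversary who sees the signal and all the data has flipped some signs. We determine how many flips are needed to bring the correlation of the estimate down to a given level. When $n\to\infty$ and $m/n\to\infty$, and below the breakdown point, this number is $\beta m-C\sqrt{mn}+o(\sqrt{mn})$. The constant $\beta$ solves a problem in two dimensions, and $C>0$ is the ground-state energy of a spherical spin glass determined by the loss. The result covers the hinge-loss and a class of differentiable convex losses that includes least-squares and logistic regression. It also gives the exact constant of the $\sqrt{n/m}$ term in the worst-case correlation. For least-squares, we further find the exact fraction of flips that removes all correlation at each fixed ratio $m/n>1$.

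## I. Introduction

### A. Motivation

Taheri, Pedarsani and Thrampoulidis [1] computed the limiting correlation of convex estimators from one-bit measurements whose signs are flipped at random. They also remark, without proof, that their predictions extend to a fixed fraction of adversarial flips. Such an extension would be valuable. Worst-case flips are a standard corruption model in one-bit sensing, and the available guarantees describe the effect of dimension only up to unspecified constants.

The extension fails once the flips may depend on the measurement vectors. With $m=2n$, least-squares has correlation about $0.56$ after 15% random flips, while about 15% well-chosen flips bring its correlation to zero (Section IV-A). The adversary chooses among exponentially many patterns, and each pattern moves the estimate in all $n$ directions. Its problem is non-convex even though the estimator is convex. This paper gives a sharp analysis of that problem.

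### B. Contributions

Let $N(\rho)$ be the least number of flips that brings the correlation of the estimate down to $\rho\in(0,1)$. Consider the losses of Assumption 2, with or without a ridge penalty, and levels $\rho$ that can be reached below the breakdown point. We prove that, as $n\to\infty$ and $m/n\to\infty$ at any rate,
$$N(\rho)=\beta_\star(\rho)\,m-C(\rho)\sqrt{mn}+o_P(\sqrt{mn}).$$
Both constants are given by variational formulas that do not involve $m$ or $n$. We obtain the matching expansion of the worst correlation for a given number of flips. For least-squares and logistic regression, every $\rho\in(0,1)$ is covered.

The second term is what the adversary gains by choosing the direction of its attack after seeing the data. It never vanishes. For least-squares and logistic regression, its constant is strictly smaller than the replica-symmetric value, so replica symmetry breaking is needed to describe these convex estimators.

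In the linear regime $m/n\to\delta$, the general result is an expansion for large $\delta$. At fixed $\delta>1$ we have an exact answer in one case, namely $N(0)$ for least-squares.

### C. Prior work

*(a) Sharp predictions for random noise.* Exact asymptotics for nonlinear and binary measurements appear in [1]–[4], with extensions to random outliers [5] and to non-convex losses under a stability condition [6]. The samples in these works are independent. Adversarial flips destroy this independence.

*(b) Adversarial flips.* Order-wise guarantees are known for convex programs [7] and for iterative methods [8], [9]; see [10] for recent lower bounds. Convex losses are known to be suboptimal in their dependence on the fraction of flips [11].

Our first-order term is a maximum-bias curve in the sense of robust statistics [12], [13]. Attacks that make a chosen target stationary are used in [14], [15]. Influence-based and fractional versions of related deletion problems are studied in [16], [17]. The constant $0.239$ below also governs $\ell_1$ decoding [18]. To our knowledge, the exact dimension-dependent term has not previously been found for any of the estimators considered here.

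*(c) Spin-glass constants.* Dembo, Montanari and Sen [19] showed that a spin-glass ground state gives the second-order term of extremal cuts in random graphs of large degree. Our expansion has the same form. Extremal projections of Gaussian data are studied in [20], and replica symmetry breaking in non-convex risk minimization in [21].

We use the ground-state formula of [22], [23], the interpolation method of [24], and a perturbation argument of the kind developed for stochastic programs in fixed dimension [25].

### D. Organization and notation

Section II states the problem, Section III the main results, and Section IV their special cases. The Appendix proves the main theorem.

We write $\Delta=\sqrt{n/m}$ and $t_+=\max(t,0)$. The Gaussian tail function is $Q$. The one-sided derivative of $\ell$ at $u$ in direction $v$ is $\ell'(u;v)$. Constants $c,C>0$ may change from line to line and do not depend on $m$ or $n$.

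## II. Problem statement

**Assumption 1 (Measurements).** The vectors $\mathbf a_1,\dots,\mathbf a_m$ are IID $\mathcal N(0,I_n)$. The label $y_i$ equals $\operatorname{sign}(\mathbf a_i^T\mathbf x_0)$, flipped independently with probability $\varepsilon\in[0,1/2)$.

The case $\varepsilon=0$ has adversarial corruption only. By rotational invariance we take $\mathbf x_0=(1,0,\dots,0)^T$. Then
$$\mathbf b_i:=y_i\mathbf a_i=(T_i,\mathbf g_i),$$
where $\mathbf g_i\sim\mathcal N(0,I_{n-1})$ is independent of $T_i$. Relative to $\mathcal N(0,1)$, the density of $T_i$ is $2(1-\varepsilon)$ on the positive axis and $2\varepsilon$ on the negative axis.

The adversary sees $\mathbf x_0$ and all the data, and flips the labels in a set $I\subset\{1,\dots,m\}$. The estimate minimizes
$$L_I(\mathbf x)=\frac1m\sum_{i\notin I}\ell(\mathbf b_i^T\mathbf x)+\frac1m\sum_{i\in I}\ell(-\mathbf b_i^T\mathbf x)+r\|\mathbf x\|^2,\qquad r\ge0 .$$

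**Assumption 2 (Loss).** One of the following holds.

1. The loss is convex, continuously differentiable and bounded below. For all $t$, it satisfies $|\ell'(t)|\le C(1+|t|)$ and $\ell'(t)+\ell'(-t)<0$. If $r=0$, it is also strongly convex near $0$.
2. The loss is the hinge-loss $\ell(t)=(1-t)_+$.

The first case includes least-squares, the logistic loss and the squared hinge. Least-absolute deviations and the exponential loss are not covered.

Let $\operatorname{corr}(\mathbf x)=x_1/\|\mathbf x\|$, with $\operatorname{corr}(0)=0$. We study
$$N(\rho)=\min\{|I|:\ L_I\text{ has a minimizer with }\operatorname{corr}\le\rho\},$$
$$\rho_{\rm worst}(\beta)=\inf\{\operatorname{corr}(\mathbf x):\ \mathbf x\text{ minimizes }L_I\text{ for some }|I|\le\beta m\}.$$

## III. Main results

### A. The flip envelope

Put $d(t)=-\ell'(t)-\ell'(-t)$, which is positive wherever it is defined. The loss enters our results through
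$$\Psi(u,v)=\max\{\ell'(u;v),\ \ell'(-u;-v)-1\}.$$
This function is convex in $v$. When $\ell$ is differentiable at $\pm u$,
$$\Psi(u,v)=\ell'(u)v+(d(u)v-1)_+ .$$

Let $\mathbf b$ be any random vector with finite second moment. An *attack* is a flip probability $w=w(\mathbf b)\in[0,1]$. It has cost $\mathbb Ew$ and produces the objective
$$L_w(\mathbf x)=\mathbb E\big[(1-w)\ell(\mathbf b^T\mathbf x)+w\,\ell(-\mathbf b^T\mathbf x)\big]+r\|\mathbf x\|^2 .$$

**Proposition 1 (Duality).** *With $\min\emptyset=\infty$,*
$$\min\{\mathbb Ew:\ \mathbf x\text{ minimizes }L_w\}=\sup_{\mathbf v}\big\{-\mathbb E\Psi(\mathbf b^T\mathbf x,\mathbf b^T\mathbf v)-2r\mathbf x^T\mathbf v\big\}.$$
*If attacks must vanish on a set $J$, the same holds with $\Psi$ replaced by $\ell'(\cdot\,;\cdot)$ on $J$.*

*Proof.* By homogeneity, $\sup_{\mathbf v}\{\mathbb Ew-L_w'(\mathbf x;\mathbf v)\}$ equals $\mathbb Ew$ if $\mathbf x$ minimizes $L_w$, and is infinite otherwise. The expression in braces is concave and continuous in $\mathbf v$. It is affine and weak-$*$ continuous in $w$, which ranges over a weak-$*$ compact convex set. Apply Sion's minimax theorem and minimize over $w$ pointwise. ∎

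### B. A planar problem and a ground-state energy

Let $T$ have the law of $T_i$, let $G\sim\mathcal N(0,1)$ be independent of it, and set $B=(T,G)$. For $z=(\mu,\alpha)$ and $v$ in $\mathbb R^2$, write $U=z^TB$ and $V=v^TB$. Define
$$\Lambda(z,v)=-\mathbb E\Psi(U,V)-2rz^Tv,\qquad \beta(z)=\sup_v\Lambda(z,v),$$
$$\beta_\star(\rho)=\inf\{\beta(z):\ \alpha\ge0,\ \operatorname{corr}(z)\le\rho\}.\tag{1}$$
By Proposition 1, $\beta(z)$ is the least cost of making $z$ a minimizer in the plane.

The function $\Lambda$ is concave in $v$. It is jointly continuous by dominated convergence, because $U$ has a density for $z\ne0$ and $\ell'$ is continuous at $0$. Hence $\beta$ is lower semicontinuous. Concavity and continuity also give the following fact.

**(S)** If $\Lambda(z,\cdot)$ has a unique maximizer $v$, then $\Lambda(z',\cdot)$ has maximizers for $z'$ near $z$, and they converge to $v$ as $z'\to z$.

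Let $t_0>0$ solve $2\mathbb E[T1_{T>t_0}]=\mathbb ET$, and put $\beta_0=\mathbb P(T>t_0)$. Explicitly,
$$t_0^2=2\log\frac{2-2\varepsilon}{1-2\varepsilon},\qquad \beta_0=2(1-\varepsilon)Q(t_0).$$
For $\varepsilon=0$, $\beta_0\approx0.239$. The Neyman–Pearson lemma gives
$$\mathbb E[(1-2w)T]\le0\ \Longrightarrow\ \mathbb Ew\ge\beta_0 .\tag{2}$$
The attack $1_{T>t_0}$ makes $0$ a minimizer, so we call $\beta_0$ the *breakdown point*.

Finally, let $\psi(T,G)$ be square integrable, and let $H_k$ be the orthonormal Hermite polynomials. Set
$$\xi(q)=\sum_{k\ge1}c_kq^k,\qquad c_k=\mathbb E\Big[\big(\mathbb E[\psi(T,G)H_k(G)\mid T]\big)^2\Big],$$
$$\mathcal E(\psi)=\frac12\inf_\zeta\Big\{\xi'(0)\zeta(0)+\int_0^1\Big(\xi''(q)\zeta(q)+\frac1{\zeta(q)}\Big)dq\Big\}.\tag{3}$$
The infimum is over non-increasing concave functions $\zeta:[0,1)\to(0,\infty)$. This is the ground-state energy of the spherical spin glass with covariance $\xi$.

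### C. Asymptotic prediction

**Theorem 1 (General loss).** *Let Assumptions 1 and 2 hold, and fix $\rho\in(0,1)$ with $\beta_\star(\rho)<\beta_0$.*

*The set $\mathcal Z$ of minimizers in (1) is nonempty and compact. At each $z\in\mathcal Z$, we have $\operatorname{corr}(z)=\rho$, the function $\Lambda(z,\cdot)$ has a unique maximizer $v_z$, and $\nabla\beta(z)=-\kappa_z\nabla\operatorname{corr}(z)$ for some $\kappa_z>0$.*

*Put $\psi_z(B)=\Psi(z^TB,v_z^TB)$. As $n\to\infty$ and $m/n\to\infty$,*
$$N(\rho)=\beta_\star(\rho)\,m-\sqrt{mn}\,\sup_{z\in\mathcal Z}\mathcal E(\psi_z)+o_P(\sqrt{mn}),\tag{4}$$
$$\rho_{\rm worst}(\beta_\star(\rho))=\rho-\sqrt{\frac nm}\,\sup_{z\in\mathcal Z}\frac{\mathcal E(\psi_z)}{\kappa_z}+o_P\Big(\sqrt{\frac nm}\Big).\tag{5}$$

*Remark 1 (The two terms).* To first order, the adversary picks a unit direction $\mathbf u$ orthogonal to the signal. It flips the samples for which $d(U)V>1$, with $G=\mathbf g_i^T\mathbf u$. All directions are equally good at this order. In the sample, the cost of direction $\mathbf u$ is reduced by the deviation of $\frac1m\sum_i\psi_z(T_i,\mathbf g_i^T\mathbf u)$ from its mean. Maximizing this deviation over $\mathbf u$ produces the second term.

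*Remark 2 (The linear regime).* The ratio $m/n$ may grow arbitrarily slowly. A diagonal argument therefore shows that (4) and (5) also hold when $n\to\infty$ with $m/n\to\delta$, followed by $\delta\to\infty$.

*Remark 3 (Ties).* The attack built in the proof forces every minimizer to have the required correlation. The result thus does not depend on how the estimator breaks ties.

### D. Performance bounds

The next result bounds both constants and identifies cases in which the condition $\beta_\star(\rho)<\beta_0$ is automatic.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\rho=\cos\theta$ with $\theta\in(0,\pi/2)$.*

*(a) We have $\beta_\star(\rho)<(1-2\varepsilon)\theta/\pi$.*

*(b) If $\ell''(0)$ exists and $\ell''(0)+2r>0$, then $\beta_\star(\rho)<\beta_0$.*

*(c) If $\beta_\star(\rho)<\beta_0$ and $z\in\mathcal Z$, then the function $\xi$ of $\psi_z$ satisfies*
$$0<\sqrt{\xi(1)}\le\mathcal E(\psi_z)\le\sqrt{\xi'(1)} .$$
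*The last inequality is strict for least-squares and for the logistic loss.*

The upper bound in (c) is the replica-symmetric value, obtained by restricting (3) to constant $\zeta$. The proof of Theorem 1 uses (a), and its Lemma 4 uses the fact $\xi\ne0$ from (c). Part (c) relies only on Lemma 2 of the Appendix.

*Proof.* (a) Let $D$ be the set of points of the plane whose first coordinate is positive and whose mirror image in the line through $(\cos\theta,\sin\theta)$ has negative first coordinate. This wedge has Gaussian measure $\theta/\pi$. Take
$$w=\frac{1-2\varepsilon}{2-2\varepsilon}1_D,$$
which costs $(1-2\varepsilon)\theta/\pi$.

After the flips, the density relative to the Gaussian is $1$ on $D\cup(-D)$. The new law is therefore the average of the law of $B$ and its mirror image. So $L_w$ is coercive and mirror symmetric, and it has a minimizer $z$ on the line. Its slope at $0$ along $(\cos\theta,\sin\theta)$ is $\ell'(0)\cos\theta\,\mathbb ET<0$. Hence $\operatorname{corr}(z)=\rho$.

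The functions $1$, $d(U)T$ and $d(U)G$ are linearly independent on $D$, since $d>0$ and the last two tend to zero at the origin. Hence some bounded $k$ supported on $D$ has $\mathbb E[k\,d(U)B]=0$ and $\mathbb Ek<0$. Adding a small multiple of $k$ to $w$ keeps $z$ stationary and lowers the cost.

(b) With $\tilde V=d(0)V$, we have $\Lambda(0,v)=\frac12\mathbb E\tilde V-\mathbb E(\tilde V-1)_+$. Jensen's inequality forces $v_2=0$ at a maximizer. Differentiating in $v_1$ gives the unique maximizer $v^0=(1/(d(0)t_0),0)$, with value $\beta_0$.

Near $z=0$, both branches of $\Psi$ change by $\ell''(0)UV$ to first order, and $\mathbb E[UV]=z^Tv$. Dominated convergence gives, uniformly over bounded $v$,
$$\Lambda(z,v)=\Lambda(0,v)-(\ell''(0)+2r)z^Tv+o(\|z\|).$$
By (S), $\beta(z)\le\beta_0-(\ell''(0)+2r)z^Tv^0+o(\|z\|)$. Take $z$ small and of correlation $\rho$.

(c) An admissible $\zeta$ satisfies $(1-q)\zeta(0)\le\zeta(q)\le\zeta(0)$. The braces in (3) are therefore at least $\xi(1)\zeta(0)+1/\zeta(0)$, which gives the lower bound. Constant $\zeta$ gives the upper bound.

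By Lemma 2, $\alpha>0$ and $v=v_z\ne0$. To prove $\xi(1)>0$, we show that $\psi_z(t,\cdot)$ is not a.e. constant for $t\ne0$.

If $v_2=0$, the two branches of $\Psi$ are monotone in $G$ in the same direction. Each has different limits at $\pm\infty$, and hence so does their maximum.

If $v_2\ne0$, then $\Psi=\ell'(U)V$ on the half-line where $V<0$. Were $\psi_z(t,\cdot)$ constant, it would be zero, and $\ell'(U)$ would vanish on that half-line. The half-line would then extend to $G=+\infty$, with $\ell'=0$ near $+\infty$. This forces $\Psi\to-1$ as $G\to-\infty$, a contradiction.

For least-squares and the logistic loss, $d$ is constant. If $v_2=0$, the optimal attack $w=1_{dV>1}$ would be independent of $G$. Stationarity would then give $\mathbb E[\ell'(U)G]+2r\alpha=0$, which is impossible. So $v_2\neq0$, and $\partial_G\psi_z$ is square integrable and has a jump. It follows that $\xi'(1)<\infty$ and $\xi''(q)\to\infty$ as $q\to1$.

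Take $\zeta(q)=\xi'(1)^{-1/2}-s(q-q_0)_+$. The derivative of the braces in (3) at $s=0$ is
$$\int_{q_0}^1(q-q_0)\big(\xi'(1)-\xi''(q)\big)\,dq,$$
which is negative for $q_0$ near $1$. ∎

## IV. Special cases

### A. Least-squares

Take $\ell(t)=\frac12(t-1)^2$ and $r=0$. For $\rho=\cos\theta$, let
$$Z=T\cos\theta+G\sin\theta,\qquad W=T\sin\theta-G\cos\theta .$$
Let $\tau>0$ be the unique positive solution of $2\mathbb E[W1_{W>\tau}]=\mathbb EW$. Put
$$\lambda=\mathbb E[Z(1-2\cdot1_{W>\tau})],\qquad \tilde\psi=(\lambda Z-1)W+2(W-\tau)_+ .$$

**Corollary 1.** *Under Assumption 1, for every $\rho\in(0,1)$ we have $\beta_\star(\rho)=\mathbb P(W>\tau)$. As $n\to\infty$ and $m/n\to\infty$,*
$$\rho_{\rm worst}(\beta_\star(\rho))=\rho-\frac{\sin\theta}{\lambda}\,\mathcal E(\tilde\psi)\sqrt{\frac nm}+o_P\Big(\sqrt{\frac nm}\Big).$$

*Proof.* Theorem 1 applies by Theorem 2(b). Here
$$\Lambda(z,v)=-z^Tv+\mathbb EV-\mathbb E(2V-1)_+,$$
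so $\nabla\beta(z)=-v_z$. Also $\nabla\operatorname{corr}(z)=\|z\|^{-1}\sin\theta\,(\sin\theta,-\cos\theta)$. Thus $V=W/(2\tau')$ for some $\tau'>0$, the optimal attack is $w=1_{W>\tau'}$, and $\kappa_z=\|z\|/(2\tau'\sin\theta)$.

Stationarity reads $z=\mathbb E[(1-2w)B]$. Its components along $W$ and $Z$ give $\tau'=\tau$ and $\|z\|=\lambda$. Finally, $\psi_z=\tilde\psi/(2\tau)$, and $\mathcal E$ is positively homogeneous. ∎

Formally setting $\theta=0$ gives an angular error of $\lambda^{-1}\sqrt{(1-\lambda^2)n/m}$, with $\lambda=(1-2\varepsilon)\sqrt{2/\pi}$. This agrees with the random-flip formula of [1], [3] at large $\delta$.

At zero correlation the problem can be solved for every sampling ratio.

**Proposition 2.** *For least-squares under Assumption 1, if $m/n\to\delta\in(1,\infty)$, then $N(0)/m\to\beta_\star(1/\sqrt\delta)$ in probability.*

*Proof.* Let $\mathbf s$ be the first column of the measurement matrix, and let $\mathbf t$ be its projection onto the orthogonal complement of the other columns. For labels $\mathbf y'$, the first coordinate of the estimate is $\mathbf t^T\mathbf y'/\|\mathbf t\|^2$. The best attack therefore flips the largest values of $y_it_i$ until the sum becomes non-positive.

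The projection is uniformly random of rank $m-n+1$, and is independent of $(\mathbf s,\mathbf y)$. Hence, for an independent standard Gaussian vector $\mathbf g$,
$$\Big\|\sqrt m\,\frac{\mathbf t}{\|\mathbf t\|}-\sqrt{1-1/\delta}\;\mathbf s-\delta^{-1/2}\mathbf g\Big\|=o_P(\sqrt m).$$
The empirical law of $\sqrt m\,y_it_i/\|\mathbf t\|$ thus converges, with its second moment, to the law of $W$ with $\cos\theta=\delta^{-1/2}$. The required fraction tends to $\mathbb P(W>\tau)$. ∎

For $\varepsilon=0$ and $\delta=2$, we get $\tau\approx1.42$ and a fraction of about $0.15$. This is the example of Section I.

### B. Logistic loss

Here $d=1$ and $\Psi(u,v)=-v/(1+e^u)+(v-1)_+$. The optimal planar attack flips the half-plane $\{V>1\}$. Theorem 1 holds for every $\rho\in(0,1)$ and $r\ge0$. This includes $\varepsilon=r=0$, where the uncorrupted objective has no minimizer.

### C. Hinge-loss

Here $d(t)=1+1_{|t|<1}$. The attack flips a sample when $V>1/2$ inside the band $|U|<1$, and when $V>1$ outside it. Theorem 1 holds for every $\rho\in(0,1)$ if $r>0$. If $r=0$, Theorem 2(a) shows that it holds at least when $\theta\le\pi\beta_0/(1-2\varepsilon)$. For $\varepsilon=0$, this includes all $\rho\in[0.732,1)$.

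## V. Conclusion

For the losses of Assumption 2, below the breakdown point and at large sampling ratios, we have determined the cost of adversarial flips through order $\sqrt{mn}$. A planar problem gives the leading term, and a spin-glass ground state gives the effect of dimension. It remains open to find the limit of $N(\rho)/m$ at fixed $\delta$ for general $\rho$. It is also open when a polynomial-time adversary can attain the constant in (4).

## Appendix: Analysis

Throughout, $n\to\infty$ and $\Delta\to0$. Let $P$ be the law of $\mathbf b_i$ and $P_m$ the empirical law, and put
$$\nu_mf=\Delta^{-1}(P_m-P)f .$$
For $z\in\mathbb R^2$ and a unit vector $\mathbf u\in\mathbb R^{n-1}$, write $z[\mathbf u]=(z_1,z_2\mathbf u)\in\mathbb R^n$.

### A. Technical tools

**Maximal inequality** [26, Cor. 5.1]. Suppose a class of functions is bounded by $M$. Suppose that, for $0<s\le1$, its covering number at radius $sM$ is at most $(A/s)^D$ in $L^2$ of every probability measure, where $A\ge e$ and $D\ge1$. If $\sup Pf^2\le\sigma^2\le M^2$, then
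$$\mathbb E\sup|(P_m-P)f|\le C\sigma\sqrt{\frac Dm\log\frac{AM}\sigma}+C\frac{DM}m\log\frac{AM}\sigma .\tag{6}$$
The covering condition holds with $D=Cn$ for a fixed bounded monotone function of a linear form on $\mathbb R^n$. It also holds for Boolean combinations of boundedly many halfspaces [27, Sec. 2.6].

**Submatrices.** With probability tending to one, for all $k\in[n,m]$, all $|I|\le k$ and all $\mathbf x$,
$$\sum_{i\in I}(\mathbf b_i^T\mathbf x)^2\le Ck\log(em/k)\,\|\mathbf x\|^2 .\tag{7}$$
Indeed, a $k\times n$ Gaussian matrix has norm above $\sqrt k+\sqrt n+t$ with probability at most $e^{-t^2/2}$. A union bound gives (7), since $\mathbf b_i=\pm\mathbf a_i$.

**Ground states** [22], [23]. Let $\xi$ be a polynomial with non-negative coefficients and $\xi(0)=0$. Let $\mathcal H$ be the centered Gaussian process on the unit sphere of $\mathbb R^n$ with covariance $\xi(\mathbf u^T\mathbf u')$. Then $n^{-1/2}\mathbb E\max\mathcal H$ converges to the right side of (3). In those papers the linear term is written as an external field of squared strength $\xi'(0)$. This is equivalent by rotational invariance and concentration of the norm of a Gaussian vector.

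### B. Analysis of the planar problem

Define
$$\beta_{\rm sep}(\rho)=\varepsilon+(1-2\varepsilon)\frac{\arccos\rho}\pi .$$
Every nonzero $\mathbf x$ with $\operatorname{corr}(\mathbf x)\le\rho$ has $P(\mathbf b^T\mathbf x<0)\ge\beta_{\rm sep}(\rho)$. Theorem 2(a) gives $\beta_\star(\rho)<\beta_{\rm sep}(\rho)$.

**Lemma 1.** *Fix $\bar\beta<\beta_{\rm sep}(\rho)$. There is a constant $R$ such that, under any attack of cost at most $\bar\beta$, every minimizer of correlation at most $\rho$ has norm at most $R$. This holds in the plane, and with probability tending to one for the sample.*

*Proof.* Add a constant so that $\ell\ge0$. Then $\ell(t)\ge|\ell'(0)||t|$ for $t<0$. Choose $c>0$ such that $P(\mathbf b^T\mathbf x<-c)\ge\bar\beta+2c$ for all unit $\mathbf x$ of correlation at most $\rho$. By (6), the empirical probabilities are uniformly at least $\bar\beta+c$ with probability tending to one.

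Mass at least $c$ of this event remains unflipped. Hence $L_w(\mathbf x)\ge c^2|\ell'(0)|\|\mathbf x\|$ whenever $\operatorname{corr}(\mathbf x)\le\rho$, whereas $L_w(0)=\ell(0)$. ∎

Append an independent standard Gaussian $G'$ to $B$, and use it to define $\Lambda(z,v)$ for $v\in\mathbb R^3$. By Jensen's inequality, the supremum over $v$ is still $\beta(z)$.

**Lemma 2.** *Suppose $\beta_\star(\rho)<\beta_0$. Then $\mathcal Z$ is nonempty and compact. Each $z\in\mathcal Z$ has $\alpha>0$ and $\operatorname{corr}(z)=\rho$. The function $\Lambda(z,\cdot)$ has a unique maximizer $v_z$ in $\mathbb R^3$, which is nonzero and planar. As $z',z''\to z$,*
$$\beta(z'')-\beta(z')=-\kappa_z\big(\operatorname{corr}(z'')-\operatorname{corr}(z')\big)+o(\|z''-z'\|),\tag{8}$$
*where $\kappa_z>0$. Both $v_z$ and $\kappa_z$ are continuous on $\mathcal Z$.*

*Proof.* **Step 1: existence.** Lemma 1 and lower semicontinuity show that $\mathcal Z$ is nonempty and compact.

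If a point $(\mu,0)$ with $\mu\le0$ minimizes $L_w$, then the slope of $L_w$ at $0$ along the first axis is non-negative. That slope is $\ell'(0)\mathbb E[(1-2w)T]$, so (2) gives $\mathbb Ew\ge\beta_0$. Hence $\alpha>0$ on $\mathcal Z$.

Fix $z\in\mathcal Z$ and an optimal attack $w=w(T,G)$. Stationarity reads
$$\mathbb E[(\ell'(U)+w\,d(U))B]+2rz=0 .\tag{9}$$
Since $\ell'$ is non-decreasing and non-constant, $\mathbb E[\ell'(U)G]>0$. So (9) forces $\mathbb Ew>0$.

**Step 2: the dual maximum is attained.** Let $\mathcal K\subset\mathbb R^3$ be the set of values of the left side of (9), over all attacks depending on $(T,G,G')$. This set is compact and convex. It has nonempty interior because $d>0$.

The laws obtainable by flipping are exactly those whose Gaussian density $p$ satisfies $p(b)+p(-b)=2$. To obtain such a law, flip $b$ with probability $p(-b)/2$. Consequently $\mathcal K$ is invariant under rotations about the axis through $z$.

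By averaging, this axis meets the interior of $\mathcal K$. For the same reason, the two boundary points of $\mathcal K$ on the axis extremize the inner product with $z$ over $\mathcal K$.

If $0$ were one of these two points, $w$ would extremize $\mathbb E[w\,d(U)U]$. Then $w=1_{U<0}$ or $w=1_{U>0}$. The first attack costs at least $\beta_{\rm sep}(\rho)>\beta_\star(\rho)$. For the second, the inner product of the left side of (9) with $z$ is $-\mathbb E[|U|\ell'(-|U|)]+2r\|z\|^2>0$. Both are impossible, so $0$ is interior to $\mathcal K$. It follows that
$$\Lambda(z,v)\le1-\max_{k\in\mathcal K}k^Tv\le1-c\|v\| ,$$
and the maximum is attained.

**Step 3: uniqueness.** By (9),
$$\Lambda(z,v)=\mathbb Ew-\mathbb E\big[(d(U)V-1)_+-w\,(d(U)V-1)\big].$$
Every maximizer therefore satisfies, almost surely,
$$w=1\text{ on }\{d(U)V>1\},\qquad w=0\text{ on }\{d(U)V<1\}.\tag{10}$$
As $w$ does not depend on $G'$, this gives $v_3=0$. As $\mathbb Ew>0$, it gives $v\neq0$.

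Write two maximizers as $V=\gamma_1U+\gamma_2T$ and $V'=\gamma_1'U+\gamma_2'T$, and put $k(u)=u\,d(u)$. By (10), the functions
$$\gamma_1k(u)+\gamma_2d(u)t-1\quad\text{and}\quad\gamma_1'k(u)+\gamma_2'd(u)t-1$$
almost never have strictly opposite signs under the law of $(U,T)$. This law has a positive density on $\mathbb R^2$ if $\varepsilon>0$, and on $\mathbb R\times(0,\infty)$ if $\varepsilon=0$.

We use the following property of $k$. If $k$ takes a value $k_0\ne0$, then every open interval between $0$ and $k_0$ has a preimage of positive measure. This follows from continuity for differentiable losses, and by inspection for the hinge-loss.

Suppose $\gamma_2\ne0$. Let $A$ be the set of $u$ for which the first function changes sign as $t$ ranges over the support of $T$. For almost every $u\in A$, the second function must vanish at the same $t$. With $\chi=\gamma_2'/\gamma_2$, this gives
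$$(\chi\gamma_1-\gamma_1')k(u)=\chi-1\quad\text{for a.e. }u\in A .$$
If $\varepsilon>0$ or $\gamma_2>0$, then $A$ contains a neighborhood of $0$. Otherwise $A=\{\gamma_1k>1\}$, which has positive measure because $\mathbb Ew>0$. In either case $k$ is not a.e. constant on $A$. Hence $\chi=1$ and $\gamma_1=\gamma_1'$. The case $\gamma_2'\ne0$ is symmetric.

Suppose finally that $\gamma_2=\gamma_2'=0$. On $\{w>0\}$, both $\gamma_1k(U)$ and $\gamma_1'k(U)$ are at least $1$. If $\gamma_1\neq\gamma_1'$, then $k(U)$ lies strictly between $1/\gamma_1$ and $1/\gamma_1'$ with positive probability. This produces opposite signs, a contradiction.

**Step 4: differentiability.** In the coordinates $\gamma$, the dual function is
$$\tilde\Lambda(z,\gamma)=-\iint\Psi(u,\gamma_1u+\gamma_2t)\,p_z(u,t)\,du\,dt-2r(\gamma_1\|z\|^2+\gamma_2\mu),$$
where $p_z$ is the density of $(U,T)$. Given $T=t$, the variable $U$ is $\mathcal N(\mu t,\alpha^2)$. We may therefore differentiate under the integral when $\alpha>0$, and $\nabla_z\tilde\Lambda$ is jointly continuous.

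Let $\gamma'$ and $\gamma''$ be maximizers at $z'$ and $z''$. Then
$$\tilde\Lambda(z'',\gamma')-\tilde\Lambda(z',\gamma')\le\beta(z'')-\beta(z')\le\tilde\Lambda(z'',\gamma'')-\tilde\Lambda(z',\gamma'').$$
By (S), $\beta$ is strictly differentiable at $z$. Its gradient and $v_z$ are continuous on $\mathcal Z$.

**Step 5: the gradient is nonzero.** For $v=v_z$ and small $s>0$,
$$\beta(z-sv)-\beta(z)\ge\mathbb E[\Psi(U,V)-\Psi(U-sV,V)]+2rs\|v\|^2 .\tag{11}$$
The integrand is non-negative by convexity of $\ell$. We claim that the right side is at least $cs$.

This is clear if $r>0$. If $\ell$ is strongly convex near $0$, the integrand is at least $csV^2$ when $B$ is near $0$, which suffices.

It remains to treat the hinge-loss with $r=0$. The function $\Psi(\cdot,V)$ jumps at $1$ when $V<1$ and $V\ne0$. It jumps at $-1$ when $V>1/2$. If either condition holds on a positive-length part of the corresponding line $U=\pm1$ within the support, then a jump of size at least $c$ is crossed with probability at least $cs$.

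Otherwise $\gamma_1+\gamma_2T\ge1$ and $-\gamma_1+\gamma_2T\le1/2$ almost surely. This forces $\gamma_2=0$ and $\gamma_1\ge1$. By (10), every margin after flipping is then below $1$. Equation (9) becomes $\mathbb E[(1-2w)B]=0$, and (2) contradicts $\beta_\star(\rho)<\beta_0$.

Thus $\nabla\beta(z)\ne0$. The constraint in (1) must be active, and the first-order condition gives (8) with $\kappa_z>0$. ∎

### C. Uniform control of the sample

Fix $R$. For $\|\mathbf x\|,\|\mathbf v\|\le R$, now write $U=\mathbf b^T\mathbf x$ and $V=\mathbf b^T\mathbf v$, and let $f_{\mathbf x,\mathbf v}=\Psi(U,V)$. Decompose this function into layers:
$$f^{(k)}=f\cdot\big(1-\big|\max(|U|,|V|)-k\big|\big)_+,\qquad f^K=\sum_{k=0}^Kf^{(k)} .$$

If $\|\mathbf x\|\ge1/R$, then
$$\|f_{\mathbf x,\mathbf v}-f_{\mathbf x',\mathbf v'}\|_{L^2(P)}\le C\big(\|\mathbf x-\mathbf x'\|+\|\mathbf v-\mathbf v'\|\big)^c .\tag{12}$$
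To see this, let $h=\|\mathbf x-\mathbf x'\|$. The variable $U$ has a bounded density. So a point $t$ lies between $U$ and $U'$ with probability at most $C\min(\sqrt h,e^{-ct^2})$. Integrating against $d\ell'(t)$ gives $P|\ell'(\pm U)-\ell'(\pm U')|\le Ch^{1/4}$. All moments of $U,V,U',V'$ are bounded, so Hölder's inequality gives (12).

The cutoffs are 1-Lipschitz. Hence (12) also holds for $f^{(k)}$ and $f^K$, uniformly in $k$ and $K$.

**Lemma 3.** *(a) We have $\sup_{\mathbf x,\mathbf v}|\nu_mf_{\mathbf x,\mathbf v}|=O_P(1)$.*

*(b) Fix $\eta>0$. For $K$ large enough and $\sigma$ small enough, the following hold uniformly, with probability at least $1-\eta-o(1)$:*

- *$|\nu_m(f_{\mathbf x,\mathbf v}-f^K_{\mathbf x,\mathbf v})|\le\eta$;*
- *$|\nu_m(f_{\mathbf x,\mathbf v}-f_{\mathbf x',\mathbf v'})|\le\eta$ whenever $\|\mathbf x\|\ge1/R$ and $\|\mathbf x-\mathbf x'\|+\|\mathbf v-\mathbf v'\|\le\sigma$.*

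*Proof.* Let $K_0=\lceil C\sqrt{\log(1/\Delta)}\rceil$ with $C$ large. By (7), at most $2n$ samples have $\max(|U|,|V|)>K_0$. Since $|f|\le C(1+U^2+V^2)$, a second use of (7) bounds the total empirical contribution of the layers $k>K_0$ by $C\Delta^2\log(1/\Delta)$. Their contribution under $P$ is at most $C\Delta^2$. Both are $o(\Delta)$.

Layer $k$ is bounded by $C(k+1)^2$ and has $L^2(P)$ norm at most $Ce^{-ck^2}$. It is a $C(k+1)^2$-Lipschitz function of $U$, $V$ and the one-sided derivatives of $\ell$ at $\pm U$, each clipped at $C(k+1)$. Each of these is a monotone function of a linear form. So (6) applies to the layer, and to differences within it, with $D=Cn$ and $A=C(k+1)$.

Apply (6) with $\sigma_k=Ce^{-ck^2}$. The second terms, summed over $k\le K_0$, are $o(\Delta)$. The first terms contribute at most
$$C\Delta\sum_k\sigma_k\sqrt{\log\big(C(k+1)^3/\sigma_k\big)} .$$
The series converges, which proves (a). Its tail over $k>K$ tends to zero as $K\to\infty$.

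For differences, (12) allows $\sigma_k=C\min(\sigma^c,e^{-ck^2})$. The series then tends to zero as $\sigma\to0$. Markov's inequality gives (b). ∎

### D. The best direction

**Lemma 4.** *For $z\in\mathcal Z$, let $f_{\mathbf u}(\mathbf b)=\psi_z(T,\mathbf g^T\mathbf u)$. Then*
$$\sup_{\|\mathbf u\|=1}\nu_mf_{\mathbf u}\to\mathcal E(\psi_z)\quad\text{in probability.}$$
*The limits are bounded on $\mathcal Z$.*

*Proof.* Let $\mathbb G$ be the centered Gaussian process on $L^2(P)$ whose covariance is $\operatorname{Cov}_P$. We use the following consequence of Dudley's bound. Suppose a family of functions is indexed by a bounded subset of $\mathbb R^{Cn}$, is Hölder as in (12), and has standard deviations at most $\sigma$. Then
$$n^{-1/2}\,\mathbb E\sup|\mathbb Gf|\le C\sigma\sqrt{\log(C/\sigma)} .\tag{13}$$

**Step 1: reduction to a net.** Let $\mathcal S$ be an $s$-net of the sphere with at most $(3/s)^n$ points. By Lemma 3(b), replacing $\sup\nu_mf_{\mathbf u}$ by $\max_{\mathcal S}\nu_mf^K_{\mathbf u}$ causes an error that is arbitrarily small in probability when $K$ is large and $s$ is small. By (13), the same replacement is valid in expectation for $\mathbb G/\sqrt n$.

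**Step 2: comparison with a Gaussian process.** Fix $K$ and $s$. Let $X_i\in\mathbb R^{\mathcal S}$ have entries $(f^K_{\mathbf u}(\mathbf b_i)-Pf^K_{\mathbf u})/\sqrt{mn}$, so that $\|X_i\|_\infty\le C_K/\sqrt{mn}$. Let $Y$ be an independent centered Gaussian vector with the covariance of $\sum_iX_i$. For $\lambda>0$, set
$$F(x)=\frac1{\lambda n}\log\sum_{\mathbf u\in\mathcal S}e^{\lambda nx_{\mathbf u}} .$$
This differs from the maximum by at most $\lambda^{-1}\log(3/s)$. The absolute values of its third partial derivatives sum to at most $6\lambda^2n^2$.

Put $Z_t=\sqrt t\sum_iX_i+\sqrt{1-t}\,Y$. With independent copies $X_i'$ of $X_i$, Gaussian integration by parts gives
$$\frac d{dt}\mathbb EF(Z_t)=\frac12\sum_i\mathbb E\Big[t^{-1/2}\nabla F(Z_t)^TX_i-X_i'^T\nabla^2F(Z_t)X_i'\Big].$$
Expand the $i$th summand around $Z_t-\sqrt tX_i$, which is independent of $X_i$ and $X_i'$. The linear term has mean zero and the quadratic terms cancel. The total remainder is at most
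$$Cm\lambda^2n^2\big(C_K/\sqrt{mn}\big)^3=C\lambda^2C_K^3\Delta\to0 .$$
Letting $\lambda\to\infty$ shows that the two maxima have asymptotically equal expectations. By the Efron–Stein inequality, the empirical maximum has variance $O(1/n)$. Together with Step 1, this yields
$$\sup\nu_mf_{\mathbf u}-n^{-1/2}\,\mathbb E\sup\mathbb Gf_{\mathbf u}\to0\quad\text{in probability.}$$

**Step 3: the Gaussian limit.** The Hermite expansion gives $\operatorname{Cov}(f_{\mathbf u},f_{\mathbf u'})=c_0+\xi(\mathbf u^T\mathbf u')$ for a constant $c_0\geq0$. The process is thus a sum of independent processes, one for each degree.

Degree zero does not affect the expected supremum. The part of degree greater than $j$ has variance tending to zero as $j\to\infty$, and its increments are dominated by those of the whole process. By (13), its contribution vanishes as $j\to\infty$, uniformly in $n$. The ground-state formula therefore shows that the limit is $\lim_j\mathcal E_j$. Here $\mathcal E_j$ is (3) evaluated at the degree-$j$ truncation $\xi_j$ of $\xi$. Boundedness on $\mathcal Z$ also follows from (13).

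Clearly $\mathcal E_j\le\mathcal E(\psi_z)$. For the converse, choose $\zeta_j$ within $1/j$ of optimal for $\xi_j$. As in Theorem 2(c), the functional is at least $\xi_j(1)\zeta_j(0)/2$. Since $\xi\ne0$, the numbers $\zeta_j(0)$ are bounded.

By Helly's theorem, a subsequence converges pointwise to a non-increasing concave $\zeta\ge0$. Fatou's lemma bounds its functional for $\xi$ by $\lim_j\mathcal E_j<\infty$. In particular $\zeta>0$ on $[0,1)$, and $\mathcal E(\psi_z)\le\lim_j\mathcal E_j$. ∎

### E. Proof of Theorem 1

Write $\beta_\star=\beta_\star(\rho)$ and $\mathcal E_z=\mathcal E(\psi_z)$. We prove that, for each fixed $\omega\in\mathbb R$,
$$\frac{N(\rho+\omega\Delta)}m=\beta_\star-\Delta\sup_{z\in\mathcal Z}(\mathcal E_z+\omega\kappa_z)+o_P(\Delta).\tag{14}$$
The case $\omega=0$ is (4). The numbers $\kappa_z$ are bounded away from zero, so the supremum in (14) changes sign strictly at $\omega=-\sup_z\mathcal E_z/\kappa_z$. This gives (5).

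The dual function of the sample is
$$\Lambda_m(\mathbf x,\mathbf v)=-P_mf_{\mathbf x,\mathbf v}-2r\mathbf x^T\mathbf v .$$
Suppose $\mathbf x=z'[\mathbf u]$. Let $v\in\mathbb R^3$ consist of the two coordinates of $\mathbf v$ in the plane spanned by $\mathbf x_0$ and $(0,\mathbf u)$, followed by the norm of its remaining component. Then
$$\Lambda_m(\mathbf x,\mathbf v)=\Lambda(z',v)-\Delta\,\nu_mf_{\mathbf x,\mathbf v}.\tag{15}$$
Fix $\eta>0$. The estimates below hold simultaneously with probability at least $1-\eta-o(1)$.

**1) No cheaper attack exists.** Cover $\mathcal Z$ by finitely many small open balls with centers $z\in\mathcal Z$. We may choose them so that two properties hold for each $z'$ in the ball around $z$.

First, by (S), $\Lambda(z',\cdot)$ has a planar maximizer $v'$ such that $(z',v')$ is within the distance $\sigma$ of Lemma 3(b) from $(z,v_z)$.

Second, if $\operatorname{corr}(z')\le\rho+\omega\Delta$ and $\Delta$ is small, then
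$$\beta(z')\ge\beta_\star-\Delta(\omega\kappa_z+\eta).\tag{16}$$
To see this, rotate $z'$ by $O(\Delta)$ to a point $z''$ with correlation $\operatorname{corr}(z')-\omega\Delta$. Then $\beta(z'')\ge\beta_\star$, and (8) gives (16).

Now let $\mathbf x=z'[\mathbf u]$, with $z_2'\ge0$, minimize $L_I$ and have correlation at most $\rho+\omega\Delta$. We may assume $|I|/m\le\beta_\star+C\Delta$. Lemma 1, at a level slightly above $\rho$, gives $\|z'\|\le R$. By Proposition 1,
$$|I|/m\ge\Lambda_m(\mathbf x,\mathbf v)\quad\text{for every }\mathbf v .\tag{17}$$

Consider the feasible points of (1) of norm at most $R$ that lie outside the chosen balls. They form a compact set on which $\beta>\beta_\star$. By continuity of $\Lambda$, there is a finite set of dual vectors with $\max_v\Lambda(\cdot,v)\ge\beta_\star+c$ on a neighborhood of this set. Equations (15), (17) and Lemma 3(a) exclude $z'$ from that neighborhood.

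For small $\Delta$, the point $z'$ therefore lies in one of the balls, say the one around $z$. Use $\mathbf v=v'[\mathbf u]$ in (17). By (15), (16) and Lemmas 3 and 4,
$$\frac{|I|}m\ge\beta(z')-\Delta(\mathcal E_z+2\eta)\ge\beta_\star-\Delta(\mathcal E_z+\omega\kappa_z+3\eta).$$
This proves the lower bound in (14).

**2) A fractional attack of the right cost.** Fix $z\in\mathcal Z$. By Lemma 4, choose $\mathbf u$ with $\nu_mf_{\mathbf u}\ge\mathcal E_z-\eta$. Rotate $z$ to a point $z'$ of correlation $\rho+(\omega-\eta)\Delta$, and let $\bar{\mathbf x}=z'[\mathbf u]$. By (8),
$$\beta(z')=\beta_\star-\Delta(\omega-\eta)\kappa_z+o(\Delta).\tag{18}$$

Put $s=\Delta^{3/2}$ and $U_i=\mathbf b_i^T\bar{\mathbf x}$. For the hinge-loss with $r=0$, forbid flips on
$$J=\{i:|U_i-1|\le s\}.$$
In all other cases let $J=\emptyset$.

Applying (6) to Boolean combinations of boundedly many halfspaces with probability at most $Cs$ gives the uniform error
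$$O_P\big(\Delta\sqrt{s\log(1/\Delta)}+\Delta^2\log(1/\Delta)\big)=o_P(s).\tag{19}$$
In particular, $|J|\le Csm$. Let $\Lambda_m^J$ be the dual function with flips forbidden on $J$. By (7), it differs from $\Lambda_m$ by at most $Cs\log(1/s)=o(\Delta)$, uniformly over bounded $\mathbf v$.

Consider the sphere of radius $\sigma/2$ around $v_z[\mathbf u]$ in $\mathbb R^n$. By uniqueness in Lemma 2, continuity, (15) and Lemma 3(a), the function $\Lambda_m^J(\bar{\mathbf x},\cdot)$ is smaller everywhere on this sphere than at its center. It is concave, so its global maximum lies inside the sphere. There, (15) and Lemma 3(b) give
$$\sup_{\mathbf v}\Lambda_m^J(\bar{\mathbf x},\mathbf v)\le\beta(z')-\Delta(\mathcal E_z-3\eta).\tag{20}$$
Proposition 1 supplies $w\in[0,1]^m$, vanishing on $J$, such that $\bar{\mathbf x}$ minimizes $L_w$. Its cost is at most the right side of (20).

**3) Rounding.** There are subgradients $p_i\in\partial\ell(U_i)$ and $p_i^-\in\partial\ell(-U_i)$ with
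$$\frac1m\sum_i\big[(1-w_i)p_i-w_ip_i^-\big]\mathbf b_i+2r\bar{\mathbf x}=0 .$$
Keep these subgradients fixed. Replace $w$ by a vertex of the polytope defined by these $n$ equations, the value of $\sum_iw_i$, the bounds $0\le w_i\le1$, and $w_J=0$. Such a vertex has at most $n+1$ fractional coordinates.

Round the fractional coordinates down, and let $I$ be the resulting set of flips. The cost does not increase. By Cauchy–Schwarz and (7), $L_I$ has a subgradient $\mathbf q$ at $\bar{\mathbf x}$ with
$$\|\mathbf q\|\le C\Delta^2\log(1/\Delta)=o(s).$$

We claim that, for some constant $C_1$ and all unit vectors $\mathbf h$,
$$L_I(\bar{\mathbf x}+C_1s\mathbf h)-L_I(\bar{\mathbf x})-C_1s\,\mathbf q^T\mathbf h\ge cs^2 .\tag{21}$$
Every sample contributes a non-negative amount to the left side. If $r>0$, the ridge term proves the claim.

Suppose $\ell$ is strongly convex on $[-t_1,t_1]$. The event $\{|U|\le t_1/2,\ c\le|\mathbf b^T\mathbf h|\le1\}$ has probability bounded below, uniformly in $\mathbf h$. By (6), so does its empirical probability. Each sample in it contributes at least $cs^2/m$, whether or not it was flipped. This proves (21) with $C_1=1$.

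For the hinge-loss with $r=0$, write
$$\mathbf b^T\mathbf h=\gamma_1U+\gamma_2T+\gamma_3G' .$$
Since $\alpha>0$, the norm of $\gamma$ is bounded above and away from zero. Hence $\gamma_1+\gamma_2t+\gamma_3g$ has constant sign and modulus at least $2c_1$ on a subset of $[0,1]^2$ of area at least $c_1$. Here $c_1>0$ does not depend on $\mathbf h$.

The density of $(U,T,G')$ is bounded below on $[1-s,1+s]\times(0,1]^2$. Thus one of the events
$$\{1-s\le U<1,\ \mathbf b^T\mathbf h\ge c_1\},\qquad\{1<U\le1+s,\ \mathbf b^T\mathbf h\le-c_1\}$$
has probability at least $cs$. By (19), it contains at least $csm/2$ samples. These samples lie in $J$, so they are unflipped. With $C_1=2/c_1$, each crosses the kink by at least $s$ and contributes at least $s/m$. This proves (21) in the last case.

Since $\|\mathbf q\|=o(s)$, (21) shows that $L_I$ is larger on the sphere of radius $C_1s$ around $\bar{\mathbf x}$ than at its center. By convexity, $L_I$ has a minimizer, and all its minimizers lie inside that sphere. As $s=o(\Delta)$, they all have correlation at most $\rho+\omega\Delta$.

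Combining (18) and (20),
$$\frac{N(\rho+\omega\Delta)}m\le\beta_\star-\Delta(\mathcal E_z+\omega\kappa_z)+C\eta\Delta .$$
Since $z\in\mathcal Z$ and $\eta>0$ were arbitrary, this proves (14) and completes the proof of Theorem 1. ∎
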